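\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Watt's Theorem on\\ Expected Order Statistics and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n\ge k$ i.i.d.\ draws from a distribution with a density and finite expected order statistics. Watt proved that the expected $k^{\mathrm{th}}$ smallest draw is convex in $n$ if the reverse hazard rate is nonincreasing, and that the expected $k^{\mathrm{th}}$ largest draw is concave in $n$ if the hazard rate is nondecreasing. We give a short, self-contained proof. It writes the effect of the $n^{\mathrm{th}}$ draw as the expectation of a random variable that is monotone in $n$ along each sample path. Under the same hypotheses, it shows that the size of this effect is nonincreasing even after multiplication by $n$.
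\end{abstract}

\section{Introduction}
This note gives a short proof of the theorem of \citet{watt2021} that, under monotonicity conditions on the hazard rate or reverse hazard rate, expected order statistics are concave or convex in the sample size. The proof uses only the symmetry of the sample and Tonelli's theorem.

\section{Mathematical Preliminaries}

Take a single infinite sequence $X_1,X_2,\dots$ of independent real random variables with distribution function $F$ and density $f$, and put $\Fb=1-F$. Write $X_{k:n}$ for the $k^{\mathrm{th}}$ smallest of the first $n$ draws and $\mu_{k:n}=\E[X_{k:n}]$. As in \citet{watt2021}, the expected order statistics under discussion are assumed to be finite. After discarding a null event, the draws are distinct and lie in the interval $I=\{x:0<F(x)<1\}$.

The \emph{hazard rate} and the \emph{reverse hazard rate} are the functions on $I$ given by
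\[ h(x)=\frac{f(x)}{\Fb(x)} \qquad\text{and}\qquad r(x)=\frac{f(x)}{F(x)}. \]
We say that $F$ has \emph{monotone hazard rate (MHR)} when $h$ is nondecreasing, and \emph{monotone reverse hazard rate (MRHR)} when $r$ is nonincreasing. The reverse hazard rate of $-X_1$ at $x$ is $h(-x)$, so the reflection $X\mapsto -X$ exchanges the two conditions. Under MRHR, $r$ is positive on $I$: a zero at $x\in I$ would make $f$ vanish on $I\cap[x,\infty)$, forcing $F(x)=1$.

A log-concave density satisfies both conditions, for a standard reason. We have $1/h(x)=\int_0^\infty f(x+t)/f(x)\dd t$, and concavity of $\log f$ makes the integrand nonincreasing in $x\in I$. This gives MHR, and MRHR follows because $f(-x)$ is log-concave too.

\section{Main Result}

The following is Theorem~1 of \citet{watt2021}. The original proof takes second differences in $n$ using identities of \citet{david1997}, which produces an integrand that changes sign. Following \citet{li2005}, it then locates the sign change, evaluates an auxiliary integral by Beta functions, and applies an integral inequality of \citet{barlow1975}. We stay with first differences and compare them on one sequence of draws, so that none of these three steps is needed.

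\begin{theorem}[Watt]\label{thm:main}
Fix $k\ge1$, and let $F$ have a density and finite expected order statistics.
\begin{enumerate}[label=(\alph*)]
\item Under MRHR, the sequence $(\mu_{k:n})_{n\ge k}$ is nonincreasing and convex.
\item Under MHR, the sequence $(\mu_{n-k+1:n})_{n\ge k}$ is nondecreasing and concave.
\end{enumerate}
Both conclusions therefore hold when the density is log-concave.
\end{theorem}

\begin{proof}[Proof of (a)]
Let $n>k$. Adding a draw cannot raise the $k^{\mathrm{th}}$ smallest, so $X_{k:n}\le X_{k:n-1}$. Let $p(x)$ be the probability that exactly $k-1$ of the first $n-1$ draws are at most $x$. We use $p$ twice.
\begin{enumerate}[label=(\roman*)]
\item We have $X_{k:n}\le x<X_{k:n-1}$ if and only if exactly $k-1$ of the first $n-1$ draws are at most $x$ and also $X_n\le x$. This event has probability $p(x)F(x)$.
\item We have $X_{k:n}=X_n$ if and only if exactly $k-1$ of the first $n-1$ draws are at most $X_n$. Hence $\Prob(X_{k:n}=X_n\in B)=\int_B p(x)f(x)\dd x$ for Borel sets $B$, and by symmetry among the $n$ draws, $X_{k:n}$ has density $np(x)f(x)$.
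\end{enumerate}
Integrating (i) over $x$, by Tonelli's theorem, and then using (ii),
\begin{equation}\label{eq:bottom}
\mu_{k:n-1}-\mu_{k:n}
=\int_I p(x)F(x)\dd x
=\int_I \frac{np(x)f(x)}{n\,r(x)}\dd x
=\E\left[\frac{1}{n\,r(X_{k:n})}\right].
\end{equation}
As $n$ grows, $X_{k:n}$ can only fall, so by MRHR $r(X_{k:n})$ can only rise. The differences \eqref{eq:bottom} are thus nonnegative and nonincreasing in $n$, which is (a).
\end{proof}

\begin{remark}
For $k=1$, the function $p(x)=\Fb^{\,n-1}(x)$ is itself nonincreasing in $n$. The first equality in \eqref{eq:bottom} does not use MRHR, so it recovers the known convexity of the expected minimum without that hypothesis.
\end{remark}

\begin{proof}[Proof of (b)]
Apply (a) to the draws $-X_i$. Their distribution has MRHR, and the $k^{\mathrm{th}}$ smallest of the first $n$ of them is $-X_{n-k+1:n}$.
\end{proof}

\begin{remark}
Under MHR, the reflected form of \eqref{eq:bottom} is
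\begin{equation}\label{eq:top}
\delta_{k:n}:=\mu_{n-k+1:n}-\mu_{n-k:n-1}=\frac1n\,\E\left[\frac{1}{h(X_{n-k+1:n})}\right],\qquad n>k.
\end{equation}
The expectation is nonincreasing in $n$ without help from the factor $1/n$. So we have proved more than concavity:
\begin{equation}\label{eq:sharp}
0\le (n+1)\,\delta_{k:n+1}\le n\,\delta_{k:n},\qquad n>k.
\end{equation}
The second inequality is an equality for exponential distributions, where $h$ is constant. Under MRHR, the differences \eqref{eq:bottom} satisfy the same inequalities.
\end{remark}

\begin{remark}
The formulas in the proof are classical; what we offer is the short route through them to Theorem~\ref{thm:main}. With $p$ written out, the first equality in \eqref{eq:bottom} is the identity of \citet{david1997}, and (ii) is the usual density of an order statistic. By a standard recurrence \citep[see][]{david2003}, $n\delta_{k:n}$ equals the expected normalized spacing $k(\mu_{n-k+1:n}-\mu_{n-k:n})$. For $k=1$, formula \eqref{eq:top} is therefore the familiar expression for the winner's expected rent in an auction. \citet[Lemmas 5, 6 and 9]{tsirelson2019} derives that case by the same device of dividing and multiplying by $f$, and then integrates by parts to show that the rent is nonincreasing in $n$ under MHR. Monotonicity of normalized spacings under hazard rate conditions goes back to \citet{barlow1966}. For a decreasing hazard rate on $(0,\infty)$, the reverse of the second inequality in \eqref{eq:sharp} follows from \citet{khaledi1999}.
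\end{remark}

Although the proof is complete, it is worth seeing what the same argument gives outside the MHR class. Let $n>k\ge2$, assume $f>0$ on $I$, and put $w=\Fb^{\,2}/f$. By (ii), the $(k-1)^{\mathrm{th}}$ largest of the first $n-1$ draws, $X_{n-k+1:n-1}$, has density $(k-1)\binom{n-1}{k-1}F^{n-k}\Fb^{\,k-2}f$. Reflecting the first equality in \eqref{eq:bottom} then gives
\[
\delta_{k:n}=\binom{n-1}{k-1}\int_I F^{n-k}(x)\Fb^{\,k}(x)\dd x=\frac{1}{k-1}\,\E\big[w(X_{n-k+1:n-1})\big].
\]
Since $X_{n-k+1:n-1}$ is nondecreasing in $n$, the sequence $(\mu_{n-k+1:n})_{n\ge k}$ is concave if $w$ is nonincreasing and convex if $w$ is nondecreasing.

For differentiable $f$, we have $w'=-\Fb\varphi'$, where $\varphi(x)=x-1/h(x)$. So $w$ is nonincreasing exactly when $F$ is regular in the (weak) sense of \citet{myerson1981}. Concavity for regular value distributions is known in auction theory: see \citet{szech2011} for $k=2$, and for general $k\ge2$ specialize the revenue submodularity of \citet{dughmi2012} to the sale of $k-1$ identical units. The latter argument passes through Myerson's revenue formula and submodularity in matroids. In the other direction, the Pareto distribution $\Fb(x)=x^{-v}$ on $[1,\infty)$ has $w(x)=x^{1-v}/v$. For $1/k<v<1$, the expectations $\mu_{n-k+1:n}$ are finite and $w$ is strictly increasing, so the sequence is strictly convex. This includes Watt's counterexample, $k=2$ and $v=3/4$.

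\section{Auction Application}

A second-price auction without a reserve, among $n\ge2$ bidders with independent private values drawn from $F$, has expected revenue $\mu_{n-1:n}$. \citet{szech2011} and \citet{watt2021} study a seller who pays $c(n)$ to recruit $n$ bidders and so maximizes $g(n)=\mu_{n-1:n}-c(n)$. Watt obtains a maximizer by assuming that $F$ has compact support. Inequality \eqref{eq:sharp} can take the place of that assumption.

\begin{proposition}
Let $F$ have MHR and finite expected order statistics. Let $c$ be convex on the integers $n\ge2$, with $c(m+1)>c(m)$ for some $m\ge2$. Then $g$ is concave on the integers $n\ge2$ and attains its maximum there.
\end{proposition}

\begin{proof}
Concavity follows from Theorem~\ref{thm:main}(b) with $k=2$. By \eqref{eq:sharp} and the convexity of $c$, for $n>m$,
\[ g(n)-g(n-1)\le \frac{3\,\delta_{2:3}}{n}-\big(c(m+1)-c(m)\big). \]
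The right side is negative for all large $n$, so $g$ is eventually decreasing and has a maximizer.
\end{proof}

\end{document}
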